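# IRREVERSIBLE MUTATION ORDERS EVERY DAG WITHOUT LINKAGE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evolutionary algorithms for the Feedback Arc Set (FAS) problem see a graph only through the number of back arcs of a vertex ordering. A recent analysis showed that randomised local search (RLS) can need time $e^{\Omega(n^{1/3})}$ even on a directed acyclic graph (DAG) with $n$ vertices and $m$ arcs, whereas learning arcs during the run reduces this to $O(n^4m)$ evaluations. We show that the speedup requires no learning. One explicit list of fewer than $5n^3/6$ mutations, each confined to three consecutive positions, makes RLS order every DAG from every initial permutation. This is optimal up to a constant factor among elitist algorithms with mutations of bounded range, however much they learn. Even a counter is unnecessary: we construct a single, graph-independent mutation operator with which RLS orders every DAG in expected polynomial time. Both constructions are irreversible, and this is essential. Every symmetric mutation operator needs expected time $\Omega(2^n/n^{5/2})$, even if it is designed with knowledge of the graph and combined with simulated annealing. For plain RLS this is tight up to a polynomial factor. Finally, a periodic list of short jumps reaches an inclusion-minimal feedback arc set of any directed graph in $O(n^3m)$ steps.

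## 1 INTRODUCTION

Many evolutionary algorithms (EAs) for graph ordering problems repeat one step: rearrange a few vertices and keep the result unless it is worse. For FEEDBACK ARC SET (FAS), quality is the number of arcs that point backwards. The simplest instances are directed acyclic graphs (DAGs), whose optima are the topological orderings.

Anonymous (2027) showed that these instances are already difficult. *Randomised Local Search* (RLS) with random jumps is efficient if all transitive arcs are present, but needs expected time $e^{\Omega(n^{1/3})}$ on a DAG formed by two stars. Their algorithm DSM-RLS discovers arcs from fitness values, stores them in a matrix, and uses them to move related vertices together. It orders every DAG with $O(n^4m)$ expected evaluations. They attribute the gap to transitive structure that the objective hides and linkage learning exposes. This leaves a basic question open: *does an elitist search have to learn the graph in order to order it efficiently?*

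We show that it does not, and we identify a different cause of the slowdown. Standard mutation operators are *symmetric*: they propose a move as often as its inverse. We first prove that every symmetric operator needs expected time $\Omega(2^n/n^{5/2})$ on the two-star instance (Theorem 3.1). The operator may change over time, may be tailored to the graph, and may be combined with any cooling schedule. A matching upper bound shows that the worst-case runtime of RLS on DAGs is $2^{n\pm O(\log n)}$ (Theorem 3.2).

Our main result is that a fixed list of mutations removes this barrier (Theorem 4.3). The list depends only on $n$, has fewer than $5n^3/6$ entries, and orders every DAG from every start. Fitness values serve only to accept or reject an offspring. The list is thus a sorting network for hidden DAGs. Its guarantee is deterministic and better than that of DSM-RLS by a factor of order $nm$. Moreover, every elitist algorithm with mutations of bounded range needs $\Omega(n^3)$ evaluations in the worst case (Theorem 4.4). Within this class, learning gains at most a constant factor. A variant that uses only jumps gives a guarantee on cyclic FAS instances (Theorem 4.5).

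Following a list still requires a counter. We remove this memory as well, by constructing one fixed mutation operator under which RLS orders every DAG in expected polynomial time (Theorem 5.1). A plateau that is hard to leave offers many neutral moves, and the choice among them can record which arc is being repaired.

**Related Work.** Defant & Kravitz (2023) proved that $n-1$ sweeps of conditional adjacent swaps turn any labelling of a poset into a linear extension. In our terms, this is a fixed list that orders every *transitively closed* DAG. By Theorem 3.1, a list of swaps for general DAGs must have exponential length. Our list separates the ancestors of a vertex from the other vertices. Reorderings of this kind are standard in incremental topological ordering (Marchetti-Spaccamela et al., 1996), where the graph is known. The difficulty here is to carry one out blindly.

The runtime analysis of EAs for sorting began with Scharnow et al. (2004), and Baumann et al. (2025) studied jump-based heuristics for vertex orderings. Doerr et al. (2010) considered derandomised mutation on bit strings. For total orders, Bierwirth et al. (2026) showed that scheduling the exchange distances gains a factor $\Theta(\log\log n)$ over static rules, while adapting them gains nothing further.

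Our lower bound for symmetric operators is a density-of-states argument in the tradition of Sasaki (1991) and Jerrum (1992). The matching upper bound uses canonical paths (Jerrum & Sinclair, 1989). Storing information in the current search point is known from memory-restricted black-box complexity (Doerr & Winzen, 2014; Doerr & Lengler, 2017). Our way of doing so under unknown constraints adapts coding for memories with defective cells (Kuznetsov & Tsybakov, 1974).

## 2 PRELIMINARIES

Let $G=(V,E)$ be a directed graph with $n$ vertices and $m\ge1$ arcs, without loops or parallel arcs. Let $\Pi(V)$ be the set of permutations $\pi=\langle\pi_1,\dots,\pi_n\rangle$ of $V$, and write $\pi^{-1}_v$ for the position of $v$. An arc $(u,v)$ is a *back arc* if $v$ precedes $u$, and a *forward arc* otherwise. We minimise the number $f(\pi)$ of back arcs. An *ancestor* of $v$ is a vertex with a directed path to $v$, including $v$ itself. No arc leads from a non-ancestor of $v$ to an ancestor of $v$.

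A *move* is a rearrangement of positions. A *jump* removes the vertex at one position and reinserts it at another. An *exchange* interchanges two positions, and a *swap* is an exchange of adjacent positions. A *mutation operator* is a stochastic matrix $Q$ on $\Pi(V)$. All our algorithms are instances of Algorithm 1.

**Algorithm 1:** RLS with mutation operators $Q_1,Q_2,\dots$

```
choose an initial permutation π
for t = 1, 2, ... do
    draw π′ from Q_t(π, ·)
    if f(π′) ≤ f(π) then π ← π′
```

*Plain RLS* starts uniformly at random and always applies a uniformly random jump. A list of moves is the special case in which each $Q_t$ is deterministic. We write $\pi^{(t)}$ for the current permutation after step $t$, and $T$ for the first $t$ at which it is optimal. Each step costs one evaluation.

An operator is *reversible* with respect to a distribution $W$ if $W(x)Q(x,y)=W(y)Q(y,x)$ for all $x,y$. For uniform $W$ we call it *symmetric*. Uniformly random jumps and scrambles are symmetric. So is every distribution on exchanges and segment reversals, and so are mixtures of powers of symmetric operators.

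## 3 REVERSIBLE MUTATION FAILS ON THE DOUBLE-STAR

For even $n\ge4$, the *double-star* $D_n$ of Anonymous (2027) has vertex set $L\cup\{\ell,r\}\cup R$ with $|L|=|R|=n/2-1$. Its arcs are $(x,\ell)$ for $x\in L$, the arc $(\ell,r)$, and $(r,y)$ for $y\in R$.

In the next theorem we also allow simulated annealing. In step $t$, an offspring that is worse by $\Delta>0$ is accepted with probability $\lambda_t^\Delta$, for a fixed sequence $1\ge\lambda_1\ge\lambda_2\ge\dots\ge0$. Algorithm 1 is the case $\lambda_t=0$.

**Theorem 3.1.** *Let $Q_1,Q_2,\dots$ be reversible with respect to $W$, and draw $\pi^{(0)}$ from $W$. For every cooling schedule, some labelling of $D_n$ satisfies*
$$\mathrm E(T)\ \ge\ \frac1{2n^2}\binom n{n/2}=\Omega(2^n/n^{5/2}).$$
*If $W$ is uniform, this holds for every labelling.*

*Proof.* Fix a labelling. Let $O$ be the set of optima and $Y=\Pi(V)\setminus O$. Let $K_t$ be the transition matrix of step $t$ restricted to $Y$. With the convention $0^0=1$, define row vectors on $Y$ by
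$$\mu_t(x)=\Pr(T>t,\ \pi^{(t)}=x),\qquad \gamma_t(x)=W(x)\lambda_t^{f(x)-1}.$$
For distinct $x,y\in Y$, the quantity
$$\gamma_t(x)K_t(x,y)=W(x)Q_t(x,y)\lambda_t^{\max\{f(x),f(y)\}-1}$$
is symmetric in $x$ and $y$. Hence $\gamma_tK_t=\gamma_t-e_t$, where $e_t(y)=\gamma_t(y)Q_t(y,O)\ge0$. By reversibility,
$$\sum_{y\in Y} e_t(y)\le\sum_{y\in Y}W(y)Q_t(y,O)\le W(O).$$

Let $\delta_t=\sum_{x\in Y}\max\{0,\gamma_{t+1}(x)-\mu_t(x)\}$, so that $\delta_0=0$. Since $\mu_t=\mu_{t-1}K_t$, we have componentwise
$$\gamma_{t+1}-\mu_t\le\gamma_t-\mu_t=(\gamma_t-\mu_{t-1})K_t+e_t.$$
As $K_t$ is substochastic, this gives $\delta_t\le\delta_{t-1}+W(O)$. On permutations with $f=1$, the vector $\gamma_{t+1}$ equals $W$. Therefore
$$\Pr(T>t)\ge W(f=1)-t\,W(O).\tag{1}$$

Let $\alpha$ and $\beta$ be the fractions of all permutations with $f=1$ and $f=0$, respectively. The right-hand side of (1) equals $\alpha-t\beta$ if $W$ is uniform. For arbitrary $W$, this is its average over all labellings.

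Put $k=n/2$. In a uniform permutation, $\ell$ follows all of $L$ with probability $1/k$. Independently, $r$ precedes all of $R$ with probability $1/k$. If both happen, then $f\le1$. Thus
$$\beta=\frac{((k-1)!)^2}{n!}=\frac1{k^2\binom nk},\qquad \alpha\ge\frac1{k^2}-\beta\ge\frac1{2k^2}.$$
Summing (1) over $0\le t\le\alpha/\beta$ gives a lower bound of $\alpha^2/(2\beta)\ge\binom nk/(2n^2)$. □

For uniform $W$, the operators may be chosen after the graph. So even complete linkage information does not help as long as mutation stays symmetric. A fixed exchange is itself a symmetric operator. By (1), a list of exchanges that orders $D_n$ from every start has length at least $\alpha/\beta\ge\frac12\binom n{n/2}$.

For plain RLS, no DAG is much harder than the double-star.

**Theorem 3.2.** *From any initial permutation, plain RLS orders any DAG in expected time $O(2^nn^5m\log n)$.*

*Proof Sketch (full proof in Appendix A).* Every non-optimal permutation starts a path of fewer than $n$ accepted jumps that ends in an improvement. Each permutation lies on at most $n2^n$ of these paths. This bounds the norm of the transition matrix on each fitness level. □

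## 4 ENHANCING RLS WITH A FIXED SCHEDULE

We first build a small irreversible gate from five moves. We then assemble these gates into a list that orders every DAG, prove that its length is optimal, and extend it to cyclic graphs.

### 4.1 A GATE ON THREE POSITIONS

On three consecutive positions holding $\langle a,b,c\rangle$, consider the swap $\mathsf S$, the jump $\mathsf J$ and the exchange $\mathsf X$, which produce
$$\mathsf S:\langle b,a,c\rangle,\qquad \mathsf J:\langle b,c,a\rangle,\qquad \mathsf X:\langle c,b,a\rangle.$$
The *gate* is the sequence $\mathsf S,\mathsf J,\mathsf X,\mathsf J,\mathsf S$. Each of the five moves is a separate step of Algorithm 1 and is accepted or rejected on its own. In the absence of back arcs, the gate moves the middle vertex to the right unless an arc ties it to one of its two neighbours. A plain swap would notice only a tie to the right neighbour.

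**Lemma 4.1.** *Apply the gate to $\langle a,b,c\rangle$.*

1. *If the triple contains no back arc and $(a,b)$ or $(b,c)$ is an arc, the result is $\langle a,b,c\rangle$.*
2. *If the triple contains no back arc and neither $(a,b)$ nor $(b,c)$ is an arc, the result is $\langle a,c,b\rangle$.*
3. *If the only arcs in the triple are $(a,c)$ and $(c,b)$, the result is $\langle a,c,b\rangle$.*

*Proof.* In a triple without back arcs, a move is accepted exactly if it reverses no arc.

(1) If $(a,b)$ is an arc, each of the five moves would reverse it, so all are rejected. Otherwise $(b,c)$ is an arc and $\mathsf S$ gives $\langle b,a,c\rangle$. The next three moves would place $b$ behind $c$ and are rejected. The last move restores $\langle a,b,c\rangle$.

(2) If there are no arcs, the successive states are $bac$, $acb$, $bca$, $cab$, $acb$. If $(a,c)$ is the only arc, the first two moves give $\langle a,c,b\rangle$. The other three would reverse $(a,c)$.

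(3) The first move reverses no arc. The second gives $\langle a,c,b\rangle$ and removes the only back arc. The other three would reverse $(a,c)$. □

### 4.2 A SORTING NETWORK FOR DAGS

**Algorithm 2:** The list $\mathcal L_n$.

```
for i = 2 to n do                          /* phase i */
    for p = i − 1 downto 1 do              /* round p */
        swap positions p, p + 1
        for j = p to i − 2 do
            apply the gate to positions j, j + 1, j + 2
```

Phase $i$ inserts the vertex $v$ at position $i$ into the ordered prefix. Each round tries to carry one more vertex past $v$. The list cannot know where $v$ is, so it must avoid carrying $v$ itself to the right. The gate prevents this, because $v$ will be tied to its left neighbour whenever it is in the middle of a gate.

**Lemma 4.2.** *Let $G$ be a DAG. Suppose that at the start of phase $i$ there is no back arc within positions $1,\dots,i-1$, and let $v$ be the vertex at position $i$. After round $p$:*

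*(a) there is no back arc within positions $p,\dots,i$;*

*(b) every vertex in these positions that precedes $v$ has a directed path to $v$ within these positions.*

*Proof.* Both statements hold for $p=i$, before the first round. Assume that they hold for $p+1$. Positions $p,\dots,i$ then read $x,A,N$, where $A$ is the segment from position $p+1$ up to and including $v$, and $N$ may be empty. The vertex $x$ has not yet been touched in this phase. All vertices of $A\cup N$ other than $v$ followed $x$ in the ordered prefix. So the only possible arc from $A\cup N$ to $x$ is $(v,x)$.

*Case 1: $x$ has an arc into $A$.* By (b), $x$ has a path to $v$. Acyclicity excludes $(v,x)$, so (a) and (b) already hold for $p$. Accepted moves preserve (a). To preserve (b), it suffices that the set of vertices preceding $v$ is unchanged after the initial swap and after each gate.

While (a) and (b) hold, the left neighbour of $v$ has a path of forward arcs to $v$, and this path must be a single arc. By Lemma 4.1, the net effect of the swap or of a gate is either the identity or a transposition of two neighbours that are not joined by an arc. Hence $v$ is never transposed with its left neighbour. Since $v$ is not at position $p$, it could be transposed with its right neighbour only by a gate with $v$ in the middle. By Lemma 4.1(1), that gate has no net effect.

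*Case 2: $x$ has no arc into $A$.* Then $(v,x)$ is the only possible arc between $x$ and $A$. The initial swap is therefore accepted and moves $x$ past the first vertex of $A$.

As long as $x$ precedes $v$, the next gate acts on $\langle a,x,a'\rangle$, where $a,a'$ are consecutive vertices of $A$. If $(a',x)$ is not an arc, Lemma 4.1(2) moves $x$ past $a'$. Otherwise $a'=v$. Then $(a,v)$ is an arc by the induction hypothesis, and Lemma 4.1(3) moves $x$ past $v$.

We thus reach $A,x,N$, which satisfies (a) and (b). Every remaining gate starts at or after the position of $v$. By Lemma 4.1(1) and (2), it leaves its first vertex in place and creates no back arc. So (a) and (b) persist. □

**Theorem 4.3.** *RLS with the list $\mathcal L_n$ computes a topological ordering of every DAG with $n$ vertices, from every initial permutation, within*
$$\binom n2+5\binom n3<\frac56n^3$$
*steps.*

*Proof.* By induction on $i$ and Lemma 4.2(a) with $p=1$, the first $i$ positions contain no back arc after phase $i$. There is one initial swap for each pair $p<i$ and one gate for each triple $p<j+1<i$. □

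No move in this run creates one back arc while removing another. Theorem 4.3 therefore also holds for arbitrary positive arc weights, and indeed for every objective that is a strictly increasing function of the set of back arcs.

### 4.3 LEARNING CANNOT IMPROVE THE CUBIC BOUND

Call an algorithm *elitist of range $w$* if it never replaces its current permutation by a worse one, and each offspring it evaluates differs from the current permutation only within $w$ consecutive positions. It may be randomised, remember all fitness values, and use them to choose mutations and to decide on acceptance. RLS with $\mathcal L_n$ has range 3.

**Theorem 4.4.** *Let $2\le w\le n/100$. For every elitist algorithm of range $w$, there are a DAG with $n$ vertices and an initial permutation for which $\mathrm E(T)=\Omega(n^3/w^2)$.*

*Proof.* Let $s=\lfloor n/3\rfloor$. Take vertices $u_1,\dots,u_s$ and $v_1,\dots,v_s$, and a set $B$ of $n-2s\ge s$ further vertices. Choose $A_1,\dots,A_s\subseteq B$ with $|A_i\setminus A_j|\ge s/8$ for all $i\ne j$. By Hoeffding's inequality, independent uniform subsets violate this with probability at most $s^2e^{-s/32}$, so such sets exist for large $n$.

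Let $H$ have the arcs $(a,v_i)$ for $a\in A_i$ and $(u_i,b)$ for $b\in B\setminus A_i$, for all $i$. It is acyclic and has no path from $u_i$ to $v_i$. Hence $G_i=H+(v_i,u_i)$ is a DAG. Start with all $u_i$, followed by $B$, followed by all $v_i$.

Fix the random bits and run the algorithm on the objective $f_H+1$. In this reference run, the current permutation is always a topological ordering of $H$. Let $t_i$ be the first step whose offspring has $v_i$ before $u_i$, or $\infty$ if there is none. The objective of $G_i$ equals $f_H+1$ whenever $u_i$ precedes $v_i$. So the run on $G_i$ agrees with the reference run until that offspring is created, and it takes at least $t_i$ steps.

For finite $t_i$, let $\rho_i$ be the parent in step $t_i$. In $\rho_i$, the vertex $u_i$ precedes $v_i$ at distance less than $w$. If some $b\in B\setminus A_i$ precedes some $a\in A_i$, then both lie between $u_i$ and $v_i$. There are thus at most $w^2$ such pairs.

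Let $i\neq j$ with $t_i,t_j$ finite, and consider the pairs $(a,b)\in(A_i\setminus A_j)\times(A_j\setminus A_i)$. All but at most $w^2$ have $a$ first in $\rho_i$, and all but at most $w^2$ have $b$ first in $\rho_j$. So $\rho_i$ and $\rho_j$ disagree on at least $s^2/64-2w^2\ge s^2/128$ pairs. One step changes the order of at most $w^2$ pairs, which gives $|t_i-t_j|\ge s^2/(128w^2)$.

The average of $t_1,\dots,t_s$ is therefore at least $(s-1)s^2/(256w^2)$. Averaging over the random bits proves the claim for some $G_i$. □

### 4.4 SHORT JUMPS AND CYCLIC GRAPHS

At the cost of a factor $m$, we can dispense with the exchange $\mathsf X$ and also drop the assumption of acyclicity.

**Theorem 4.5.** *There is an explicit list $\mathcal L'_n$ of $\binom n2+15\binom n3$ jumps by one or two positions with the following property. On every directed graph and from every initial permutation, RLS repeating $\mathcal L'_n$ reaches within $O(n^3m)$ steps a permutation whose back arcs form an inclusion-minimal feedback arc set.*

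*Proof Sketch (full proof in Appendix B).* We replace the gate by one that consists of jumps. A pass without improvement behaves as it would on the DAG of forward arcs. It then moves each vertex in turn ahead of all its non-ancestors in that DAG, which reverses any redundant back arc. □

On a DAG, the only minimal feedback arc set is empty, so $\mathcal L'_n$ finds a topological ordering. Each jump occurs in $\mathcal L'_n$ as often as its inverse. Drawing the entries of the list independently and uniformly is therefore a symmetric operator. By Theorem 3.1, the same jumps that need polynomial time in the prescribed order need exponential time when drawn at random.

## 5 ENHANCING RLS WITH A MEMORYLESS OPERATOR

We now use the same operator in every step. It sees nothing but the current permutation.

**Theorem 5.1.** *For every $n\ge16$ there is a mutation operator $Q$, independent of the graph, such that RLS with $Q_t=Q$ orders every DAG on $V$ in expected polynomial time from every initial permutation. The operator can be sampled in polynomial time from a table of polynomial size that depends only on $n$.*

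The operator reads a hash value of the current permutation as a pair $(u,v)$ and tries to move $v$ towards $u$. It prefers moves that preserve the hash value, so the pair is remembered. We show that such a move is available unless the back arc $(v,u)$ can be repaired by a single move from a polynomial family.

### 5.1 THE OPERATOR

A *pattern* $s$ is a division of an interval of positions into non-empty consecutive blocks $N_1,A_1,\dots,N_c,A_c$, where $c\ge1$. There are at most $n2^n$ patterns. We associate two kinds of moves with $s$.

- The *gather* rearranges the blocks into $A_1,\dots,A_c,N_1,\dots,N_c$.
- A *stir* treats each $i$ separately. It either leaves $N_i,A_i$ unchanged or interchanges a non-empty suffix of $N_i$ with a non-empty prefix of $A_i$.

Different choices give different stirs, so their number is
$$Z(s)=\prod_{i=1}^c\bigl(|N_i||A_i|+1\bigr).$$
Each factor is at most $n^2$. We call $s$ *light* if $Z(s)\le n^8$ and *heavy* otherwise. Let $\mathcal M$ be the set of all gathers and stirs of light patterns, and let $M=|\mathcal M|$.

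**Lemma 5.2.** $M\le3n^{33}$.

*Proof.* We have $\sum_{d,a\ge1}(da+1)^{-3}\le\frac18+\zeta(3)^2-1<0.6$. Summing over the right end of the interval and over the block lengths gives
$$\sum_sZ(s)^{-3}\le n\sum_{c\ge1}0.6^c=1.5n.$$
So there are at most $1.5n^{25}$ light patterns. Each contributes at most $n^8+1$ moves. □

Say that $\sigma$ *narrows* $(u,v)$ relative to $\pi$ if
$$0<\sigma_v^{-1}-\sigma_u^{-1}<\pi_v^{-1}-\pi_u^{-1}.$$

**Lemma 5.3.** *There is a function $h\colon\Pi(V)\to V\times V$, computable in polynomial time from polynomially many bits, with the following property. Let $\pi$ be a permutation and $s$ a heavy pattern, and let $u$ and $v$ be the first and last vertex in the interval of $s$. Then some stir of $s$ belongs to $\mathcal M$ and turns $\pi$ into a permutation $\sigma$ that narrows $(u,v)$ and satisfies $h(\sigma)=(u,v)$.*

*Proof.* Fix $\pi$ and $s$. Since $s$ is heavy, $c\ge2$. Let $s'$ be the longest light pattern of the form $N_j,A_j,\dots,N_c,A_c$. Then $Z(s')>n^6$. Its stirs are stirs of $s$ and belong to $\mathcal M$.

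Consider the stirs of $s'$ that interchange the last vertex of $N_c$ with all of $A_c$. There are at least $Z(s')/n^2>n^4$ of them. Each moves $v$ one position to the left, does not move $u$ to the left, and keeps $u$ before $v$ because $c\ge2$. We obtain more than $n^4$ distinct permutations that narrow $(u,v)$.

Identify the permutations with distinct elements of the field of order $2^{\lceil\log_2n!\rceil}$, and choose a uniformly random polynomial of degree less than $n^4$ over this field. To compute $h$, evaluate the polynomial, keep $\lceil2\log_2n\rceil$ bits, and apply a fixed surjection onto $V\times V$. The values of $h$ at any $n^4$ distinct permutations are independent, and each equals $(u,v)$ with probability at least $1/(2n^2)$.

Hence the property fails for $(\pi,s)$ with probability at most $e^{-n^2/2}$. For $n\ge16$ we have $n!\cdot n2^n\cdot e^{-n^2/2}<1$, so some polynomial works for all $(\pi,s)$. □

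Fix such a function $h$ and put $\varepsilon=1/(4nM)$.

**Algorithm 3:** The mutation operator $Q$.

```
Input: permutation π
σ ← result of applying a uniformly random move of 𝓜 to π
with probability ε return σ                     /* free step */
if h(σ) = h(π) and σ narrows h(π) relative to π
    then return σ else return π                 /* filtered step */
```

### 5.2 RUNTIME ANALYSIS

*Proof of Theorem 5.1.* The claim on sampling follows from Lemmas 5.2 and 5.3.

Let $(v,u)$ be a back arc of a permutation $\pi$. As $G$ is acyclic, $u$ is not an ancestor of $v$. Divide the interval from $u$ to $v$ into maximal runs $N_i$ of non-ancestors and $A_i$ of ancestors of $v$. This is a pattern, which we denote by $s_{uv}(\pi)$. Its gather and its stirs only move non-ancestors behind ancestors. They create no back arc and are therefore accepted. The gather also removes the back arc $(v,u)$ and strictly improves the fitness.

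Divide the run into *epochs*, each ending with its second free step. We claim that an epoch starting at a non-optimal permutation improves the fitness with probability at least $1/(2M^2)$.

Let $\pi$ be the permutation just before the first free step. We may assume that no improvement has occurred yet, so $\pi$ has a back arc $(v,u)$. If $s_{uv}(\pi)$ is light, the free step applies its gather with probability $1/M$, and the claim follows.

Otherwise, with probability at least $1/M$ the free step applies a stir provided by Lemma 5.3. This stir is accepted, and the hash value becomes $(u,v)$. During the filtered steps that follow, the hash value remains $(u,v)$, the vertex $u$ remains before $v$, and every change of the permutation reduces their distance. Thus at most $n$ permutations are visited before the second free step.

Suppose that one of them, $\rho$, has a heavy pattern $s_{uv}(\rho)$. By Lemma 5.3, some stir of this pattern belongs to $\mathcal M$ and passes the filter, and it is accepted. Each step at $\rho$ is therefore a filtered step that changes $\rho$ with probability at least $(1-\varepsilon)/M$, and a free step with probability $\varepsilon$. The probability that the free step comes first is at most
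$$\frac{\varepsilon M}{1-\varepsilon}\le\frac1{2n}.$$
By a union bound, with probability at least $1/2$ the second free step occurs at a permutation whose pattern is light. It then applies the gather with probability $1/M$. This proves the claim.

At most $m$ improvements are needed, so the expected number of epochs is at most $2mM^2$. Given the past, each epoch has expected length $2/\varepsilon$. By Wald's identity and Lemma 5.2,
$$\mathrm E(T)\le 4mM^2/\varepsilon=16nmM^3=O(n^{100}m).\qquad\square$$

**Limitations.** Theorem 5.1 shows what a mutation operator can do in principle. Its exponent is far from practical, and its hash function is obtained probabilistically. Theorem 3.1 bounds the expected time and does not exclude gains from restarts. Theorem 4.4 concerns worst-case starts and elitist algorithms of bounded range. An unrestricted algorithm can read the whole DAG with $O(n^2)$ evaluations. Theorem 4.5 gives a minimal feedback arc set, which need not have minimum size.

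## 6 CONCLUSIONS

Missing transitive arcs create plateaus whose exits are exponentially rare. Symmetric mutation needs exponential expected time to find these exits, even when it is designed for the graph at hand. Irreversible mutation finds them in polynomial time without any model of the graph. A fixed list does so in $O(n^3)$ local steps, which no elitist algorithm of bounded range can beat by more than a constant factor. A single memoryless operator also suffices. Linkage learning is therefore one way to break the symmetry, but the exponential speedup does not depend on it.

Our list uses a counter and ignores vertex names, whereas our memoryless operator uses vertex names and no counter. We leave open whether both can be given up, that is, whether one fixed distribution on moves orders every DAG in expected polynomial time. It is also open whether a fixed list with long-range moves can have length $o(n^3)$.

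## A FULL PROOF OF THEOREM 3.2

Let $Q$ be the operator of plain RLS. It is symmetric, and $Q(x,y)\ge1/n^2$ whenever $y$ arises from $x$ by a jump. Fix a non-empty fitness level $Y_k=\{x:f(x)=k\}$ with $k\ge1$. The restriction $K$ of the transition matrix of RLS to $Y_k$ is symmetric and non-negative. Extend any $g\colon Y_k\to\mathbb R$ by zero to the permutations with $f<k$. Then
$$\langle g,(I-K)g\rangle=\sum_{\{x,y\}:\,f(x),f(y)\le k}Q(x,y)\bigl(g(x)-g(y)\bigr)^2.\tag{2}$$

For each $x\in Y_k$, choose a back arc $(v,u)$. Take the non-ancestors of $v$ that precede $v$, from right to left, and jump each directly behind $v$. Each of them passes only ancestors, so no back arc is created. The fitness improves at the latest when $u$ is jumped. Stopping at the first improvement gives a path $P_x$ of fewer than $n$ jumps.

In every permutation $y$ on $P_x$, the vertices jumped so far stand directly behind $v$ in their original order. So $x$ is determined by $y$, the vertex $v$, and the set of original positions of these vertices. Each permutation, and hence each edge, lies on at most $n2^n$ paths. By the Cauchy–Schwarz inequality and (2),
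$$\sum_{x\in Y_k}g(x)^2\le n\sum_{x\in Y_k}\ \sum_{\{y,z\}\in P_x}\bigl(g(y)-g(z)\bigr)^2\le n^42^n\,\langle g,(I-K)g\rangle.$$

Thus the largest eigenvalue of $K$ is at most $1-\eta$, where $\eta=n^{-4}2^{-n}$. As $K$ is symmetric and non-negative, this eigenvalue is its spectral norm. From any start in $Y_k$, the probability of remaining in $Y_k$ for $t$ steps is at most $\sqrt{n!}\,(1-\eta)^t$. The expected time on this level is therefore $O(n\log n/\eta)$. There are at most $m$ levels to leave. □

## B FULL PROOF OF THEOREM 4.5

On $\langle a,b,c\rangle$, let $\mathsf S'$ produce $\langle a,c,b\rangle$ and let $\mathsf J'$ produce $\langle c,a,b\rangle$. The moves $\mathsf S,\mathsf S',\mathsf J,\mathsf J'$ are all jumps, and $\mathsf J'$ is the inverse of $\mathsf J$. We obtain $\mathcal L'_n$ from $\mathcal L_n$ by replacing each gate with
$$\underbrace{\mathsf S,\mathsf S',\mathsf S',\mathsf S,\ \ \mathsf S',\mathsf S,\mathsf S,\mathsf S'}_{\text{probe}},\quad\underbrace{\mathsf S,\mathsf J,\mathsf J,\mathsf S',\mathsf J',\mathsf J',\mathsf S'}_{\text{core}}.$$

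A pair of opposite arcs always contributes exactly one back arc, and that arc closes a cycle with the other one. Deleting such pairs does not change the run, and minimality in the remaining graph implies minimality in $G$. We therefore assume that there are none.

Suppose that a pass through $\mathcal L'_n$ starts with a set of back arcs that is not minimal. Let $H$ be the DAG of forward arcs at this time. Then there is a back arc $(v,u)$ such that $H$ has no path from $u$ to $v$. We show that the pass improves the fitness. This can happen at most $m$ times, which proves the theorem. Assume for a contradiction that the pass makes no improvement.

**The probe.** A swap never meets a back arc, as it would be improving. So each swap is either rejected or transposes two non-adjacent vertices of $G$, and performing it twice has no effect. Each half of the probe therefore restores $\langle a,b,c\rangle$.

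A back arc $(b,a)$ would be removed by the first move, and a back arc $(c,b)$ by the fifth. A back arc $(c,a)$ would be removed by the second move unless $(a,b)$ is an arc, and by the sixth unless $(b,c)$ is an arc. Hence the triple either contains no back arc or is the directed triangle $a\to b\to c\to a$.

**The core.** On the directed triangle, all swaps are rejected. The four longer jumps are neutral and cancel, so the triple is unchanged.

Now consider a triple without back arcs. If $(a,b)$ is an arc, then $\mathsf S,\mathsf J,\mathsf J$ are rejected. After $\mathsf S'$, accepted or not, the last vertex has an incoming arc from the triple. Both moves $\mathsf J'$ are therefore rejected, and the two moves $\mathsf S'$ cancel. The triple is again unchanged.

The table lists the remaining cases. A dash marks a rejected move.

| arcs | $\mathsf S$ | $\mathsf J$ | $\mathsf J$ | $\mathsf S'$ | $\mathsf J'$ | $\mathsf J'$ | $\mathsf S'$ | result |
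|---|---|---|---|---|---|---|---|---|
| none | $bac$ | $acb$ | $cba$ | $cab$ | $bca$ | $abc$ | $acb$ | $acb$ |
| $(a,c)$ | $bac$ | $acb$ | – | $abc$ | – | – | $acb$ | $acb$ |
| $(b,c)$ | $bac$ | – | – | $bca$ | $abc$ | – | – | $abc$ |
| $(a,c),(b,c)$ | $bac$ | – | – | – | – | – | – | $bac$ |

Consequently, after each initial swap and after each new gate, the forward arcs are still exactly those of $H$. An initial swap acts as it would on $H$. A new gate has the effect that Lemma 4.1 prescribes for $H$, with one exception. In the last row of the table, it transposes two vertices that both have an outgoing arc in the triple.

**The phase of $v$.** Let $i$ be the position of $v$ at the start of the pass. Earlier phases touch only positions before $i$, so $v$ is the vertex inserted in phase $i$. It has no outgoing arc of $H$ to the other vertices in the first $i$ positions.

We apply the proof of Lemma 4.2 to $H$. The exceptional transposition never involves $v$, so it does not change the set of vertices preceding $v$. It also does not occur while $x$ is carried through $A$ in Case 2, since $x$ is then the middle vertex and has no arc in the triple. Both cases of the proof therefore remain valid.

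At the end of phase $i$, every vertex preceding $v$ has a path to $v$ in $H$. Thus $u$ follows $v$, and $(v,u)$ is a forward arc. This contradicts the fact that the forward arcs are still those of $H$. □
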